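\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{aspt}{Assumption}[section]

\def\Prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\phat{\hat{p}}
\def\qhat{\hat{q}}
\def\Fhat{\widehat{F}}
\def\Zhat{\widehat{Z}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\xiT{\xi_{\mathcal{T}}}
\newcommand{\IDM}{\textnormal{IDM}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\divM}{\operatorname{div}_{\calM}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{A short proof of generalization in the inertia diffusion model for manifold data in high-dimensional spaces}
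\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion model that runs on the exact score of its $n$ training points can only return those points. Lyu, Nguyen, Qian and Tong showed that one inertia update at the end of the simulation removes this memorization effect. For data on a $C^2$ manifold of dimension $d$, the output is then within Wasserstein-1 distance $O(n^{-\frac{2}{d+4}})$ of the data distribution, whatever the ambient dimension. We give a short proof of their theorem. We measure the sampling error in $L^1$ over the ambient space, where it is a second moment computation, and we obtain the bias from three integrations by parts. One kernel bound, which follows from Jensen's inequality, keeps the ambient dimension out of both. The proof uses no local coordinates, nets, union bounds or density estimation on the manifold. The resulting estimate has no logarithmic factor, is explicit in the geometry, and needs only a $C^1$ density.
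\end{abstract}

\section{Introduction}
A generative model receives finitely many samples from an unknown distribution $p_0$ on $\R^D$ and is asked to produce more. A diffusion model (DM) \cite{ho,song} does so by reversing a noising process. The usual choice is the Ornstein--Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim p_0$. With $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$, its density is
\[
p_t(y)=\int K_{\sigma_t}(y,\alpha_t x)\,p_0(dx),\qquad
K_\sigma(y,x)=(2\pi\sigma^2)^{-D/2}\exp\Big(-\frac{\|y-x\|^2}{2\sigma^2}\Big).
\]
The Fokker--Planck equation can be written as $\partial_tp_t=\nabla\cdot((y+\nabla\log p_t)p_t)$. Read backwards in time, it is a continuity equation: the velocity field $y+\nabla\log p_{T-t}(y)$ transports $p_T$ to $p_{T-t}$.

\subsection{Empirical DM and memorization}
Given i.i.d.\ data $X_{(1)},\dots,X_{(n)}\sim p_0$, the empirical DM applies this construction to $\phat_0=\frac1n\sum_i\delta_{X_{(i)}}$:
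\begin{equation}
\label{eqn:emDM}
\phat_t(y)=\frac1n\sum_{i=1}^nK_{\sigma_t}(y,\alpha_tX_{(i)}),\qquad
\frac{d}{dt}Z_t=Z_t+\nabla\log\phat_{T-t}(Z_t).
\end{equation}
The velocity field is smooth and globally Lipschitz as long as $t$ stays away from $T$, and $Z_0\sim\phat_T$ gives $Z_t\sim\phat_{T-t}$. At the final time the model therefore returns a training point. This is known as memorization; see for example \cite{pidstrigach}.

\subsection{Generalization with inertia update}
Lyu, Nguyen, Qian and Tong \cite{LNQT} stop \eqref{eqn:emDM} at time $T-h^2$ and finish with a single step along the last computed score. They call this the inertia diffusion model (IDM). It is recalled in Algorithm~\ref{alg:IDM}.\footnote{The update is printed in \cite{LNQT} with the subscript $T-h^2$ on $\phat$. The score in use at reverse time $T-h^2$ is $\nabla\log\phat_{h^2}$, and this is the one analyzed there; see \cite[Section 2.2]{LNQT}.}

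\begin{algorithm}
\caption{Inertia diffusion model \cite{LNQT}}\label{alg:IDM}
\begin{algorithmic}
\Require Data $X_{(1)},\dots,X_{(n)}$, bandwidth $h$, horizon $T\ge h^2$.
\State Draw $Z_0$ from $\phat_T$ or from $\calN(0,I_D)$.
\State Run \eqref{eqn:emDM} on $[0,T-h^2]$.
\State Return $\Zhat_T=\alpha_{h^2}^{-1}\big(Z_{T-h^2}+\sigma_{h^2}^2\nabla\log\phat_{h^2}(Z_{T-h^2})\big)$.
\end{algorithmic}
\end{algorithm}

Let $\phat_{\IDM}$ be the distribution of $\Zhat_T$ given the data. The main result of \cite{LNQT} (Theorems 1.1 and 2.5 there) is the following.

\begin{theorem}[Informal]
\label{thm:informal}
Let $p_0$ have a positive $C^2$ density on a compact $d$-dimensional $C^2$ manifold $\calM\subset\R^D$, and let $h=n^{-\frac1{d+4}}$. For $n$ above a threshold, with probability at least $1-n^{-k}$,
\[
W_1(\phat_{\IDM},p_0)=O\big(d^2k^2n^{-\frac2{d+4}}\big).
\]
Neither the threshold nor the hidden constant depends on $D$.
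\end{theorem}

For $d\ge5$ this is of smaller order than the memorization error $W_1(\phat_0,p_0)\asymp n^{-1/d}$ \cite{weed}. Our goal is a short proof of Theorem~\ref{thm:informal}. The detailed statement is Theorem~\ref{thm:main}.

\subsection{Literature review}
To our knowledge, the only existing proof of Theorem~\ref{thm:informal} is the one in \cite{LNQT}. It passes through a kernel density estimator (KDE) on $\calM$. A perturbation analysis of the kernel weights shows that the update discards normal noise. Expansions in normal coordinates, Bernstein's inequality, Lipschitz bounds and nets give uniform control of the update and of the KDE on $\calM$. A further expansion matches the KDE with a Gaussian step along geodesics. The proof ends with a factor $(\log n)^2$, which the formal statement \cite[Theorem 2.5]{LNQT} does not display. We keep three things from that paper: the Nadaraya--Watson form of the update, the insight that only tangential noise survives it, and the use of Pinsker's inequality for the Gaussian initialization.

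One line of work gives rates for other generative models on manifolds. Neural network scores are treated in \cite{tang,azangulov}, and projections of a smoothed empirical measure onto the data support in \cite{chenslepcev}.

A second line concerns the population denoiser. Beyler and Bach \cite{beyler} show that, at noise level $\sigma$, its output is within $O(\sigma^2)$ of $p_0$ in $W_2$ when $p_0$ has finite Fisher information on $\R^D$ or on a linear subspace. Our bias estimate is a $W_1$ counterpart for curved supports. Pointwise small-noise expansions near a manifold are derived in \cite{liyao,brosse,rawal}; the last of these also uses a Stein identity on the manifold. Bounds on the spread of the posterior in terms of the intrinsic dimension, in the spirit of \eqref{eqn:fourth} below, are obtained in \cite{azangulov} and \cite[Appendix E.2]{ccdr} from Gaussian maxima and coverings.

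Our tools are classical. Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{goldfeld} control a Gaussian-smoothed empirical measure by a second moment, namely the $\chi^2$ mutual information, and our sampling estimate follows them. Bounding a marginal likelihood from below by Jensen's inequality on a small ball is a standard Bayesian device \cite[Lemma 8.1]{ghosal}. For the bias we combine Stein's Gaussian integration by parts \cite{stein} and the Hatsell--Nolte formula \cite{hatsell} with the integration by parts in the parameter that underlies the van Trees inequality \cite{gill}.

\subsection{Our contribution}
We compare IDM with its own population version rather than with a KDE. This simplifies the analysis in three ways.
\begin{enumerate}
\item The data enter only through two averages of i.i.d.\ terms, measured in $L^1(\R^D)$. No uniform estimate is needed.
\item An exact identity, \eqref{eqn:identity}, shows that the population update is close to a tangent projection. It replaces the perturbation analysis and the local expansions.
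\item Both steps reduce to the same kernel bound, Lemma~\ref{lem:overlap}, whose proof does not involve $D$.
\end{enumerate}
The conclusion is also slightly stronger. There is no logarithm, the factor $d^2k^2$ becomes $d^{3/2}+\sqrt k$, and the density need only be $C^1$. The pointwise and $L_\infty$ estimates that \cite{LNQT} proves along the way are neither used nor reproved.

\subsection{Notation and convention}
The letter $C$ denotes a universal constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $B(x,r)$ for the open ball in $\R^D$, and $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$. We use $W_1$ in its dual form, as the supremum of $\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz $f:\R^D\to\R$. By mollification, smooth $f$ suffice.

For $x\in\calM$, $P_x$ is the orthogonal projection onto $T_x\calM$, $e_1,\dots,e_d$ is an orthonormal basis of $T_x\calM$, and $\partial_v$ is the derivative along $v\in T_x\calM$. On a $C^2$ manifold, $x\mapsto P_x$ is $C^1$. The second fundamental form is $\II(v,w)=(\partial_vP)w$ for tangent $v,w$, and the mean curvature vector is $H=\sum_i\II(e_i,e_i)$. For a $C^1$ map $u:\calM\to\R^D$, not necessarily tangent, $\divM u=\sum_i\langle e_i,\partial_{e_i}u\rangle$.

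\section{Method and analysis}
\subsection{IDM as a posterior mean}
The following assumption is implied by \cite[Assumption 2.1]{LNQT}. It is in force throughout.

\begin{aspt}
\label{aspt:manifold}
$\calM$ is a compact $C^2$ submanifold of $\R^D$ without boundary, of dimension $d\ge1$. The data are i.i.d.\ from $p_0$, which has a $C^1$ density with respect to the volume measure of $\calM$, with $0<p_{\min}\le p_0(x)\le p_{\max}$.
\end{aspt}

Such a manifold has positive reach $\tau$ \cite{federer}. The other quantities in our bounds are
\[
R=\operatorname{diam}(\calM),\qquad R_0=\max_{x\in\calM}\|x\|,\qquad
J=\Big(\int\|\nabla_{\calM}\log p_0\|^2\,p_0(dx)\Big)^{1/2},\qquad \Lambda=J+\frac d\tau .
\]
Put $\sigma=\sigma_{h^2}/\alpha_{h^2}=(e^{2h^2}-1)^{1/2}$ and
\[
\qhat(y)=\frac1n\sum_{i=1}^nK_\sigma(y,X_{(i)}),\qquad
\Fhat(y)=\frac{1}{n\,\qhat(y)}\sum_{i=1}^nK_\sigma(y,X_{(i)})X_{(i)} .
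\]
Differentiating $\phat_{h^2}$ in \eqref{eqn:emDM} shows that $\Zhat_T=\Fhat(Z_{T-h^2}/\alpha_{h^2})$. If $Z_0\sim\phat_T$, then $Z_{T-h^2}/\alpha_{h^2}$ has density $\qhat$. In that case $\phat_{\IDM}$ is the push-forward $\Fhat_\#\qhat$.

The population versions are as follows. Let $X\sim p_0$ and $\xi\sim\calN(0,I_D)$ be independent, and let $Y=X+\sigma\xi$. The density of $Y$ and the posterior mean are
\[
q(y)=\int K_\sigma(y,x)\,p_0(dx),\qquad
F(y)=\E[X\mid Y=y]=\frac1{q(y)}\int K_\sigma(y,x)\,x\,p_0(dx).
\]
Both $F$ and $\Fhat$ take values in the convex hull of $\calM$, which has diameter $R$. Writing $\xiT=P_X\xi$ for the tangential noise, we will prove the three approximations
\begin{equation}
\label{eqn:chain}
\Fhat_\#\qhat\ \approx\ \Law(F(Y))\ \approx\ \Law(X+\sigma\xiT)\ \approx\ p_0 .
\end{equation}
We call $\sigma$ \emph{small} if
\begin{equation}
\label{eqn:small}
2\sqrt d\,\sigma\le\tau\qquad\text{and}\qquad e^{-\tau^2/(512\sigma^2)}\le p_{\max}\sigma^d .
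\end{equation}
This holds for all $\sigma$ below a threshold that depends only on $d$, $\tau$ and $p_{\max}$.

\subsection{Empirical IDM is close to population IDM}
Let $X'$ be a second posterior sample, so that $X$ and $X'$ are i.i.d.\ given $Y$. By Bayes' formula, the density of $(X,X')$ with respect to $p_0\otimes p_0$ is the overlap kernel
\[
\kappa(x,x')=\int_{\R^D}\frac{K_\sigma(y,x)K_\sigma(y,x')}{q(y)}\,dy .
\]
Although this is an integral over $\R^D$, it is bounded like a $d$-dimensional Gaussian kernel.

\begin{lemma}
\label{lem:overlap}
If $\sigma$ is small, then for all $x,x'\in\calM$,
\begin{equation}
\label{eqn:overlap}
\kappa(x,x')\le\frac{C}{p_{\min}\sigma^d}\exp\Big(-\frac{\|x-x'\|^2}{16\sigma^2}\Big).
\end{equation}
Consequently,
\begin{equation}
\label{eqn:fourth}
\big(\E\|X-X'\|^4\big)^{1/2}\le C\sigma^2\Big(d+\log\frac{p_{\max}}{p_{\min}}\Big).
\end{equation}
\end{lemma}

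The proof is in Section~\ref{sec:overlap}. The diagonal of $\kappa$ controls the first approximation in \eqref{eqn:chain}, which is the only one that involves the data.

\begin{pro}
\label{pro:sampling}
If $\sigma$ is small and $k>0$, then with probability at least $1-n^{-k}$,
\[
W_1\big(\Fhat_\#\qhat,\Law(F(Y))\big)\le\frac{CR}{\sqrt{p_{\min}n\sigma^d}}+R\sqrt{\frac{8k\log n}{n}} .
\]
\end{pro}

The proof is in Section~\ref{sec:sampling}.

\subsection{Inertia update as tangent projection}
The point $X+\sigma\xiT$ is the projection of $Y$ onto the affine tangent plane at $X$. The population update finds this point to second order, however far $Y$ is from $\calM$.

\begin{pro}
\label{pro:projection}
For every $\sigma>0$,
\[
\big(\E\|F(Y)-X-\sigma\xiT\|^2\big)^{1/2}\le\frac1{2\tau}\big(\E\|X-X'\|^4\big)^{1/2}+\Lambda\sigma^2 .
\]
\end{pro}

Tangential noise moves each point by a distance of order $\sigma$. Since it is centered, it moves the distribution much less.

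\begin{pro}
\label{pro:tangent}
For every $\sigma>0$, $W_1\big(\Law(X+\sigma\xiT),p_0\big)\le\frac32\sqrt d\,\Lambda\sigma^2$.
\end{pro}

The proofs are in Sections~\ref{sec:projection} and~\ref{sec:tangent}.

\subsection{Conclusion}
Adding the three errors gives the detailed version of Theorem~\ref{thm:informal}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{aspt:manifold}, run Algorithm~\ref{alg:IDM} with $h=n^{-\frac1{d+4}}$, either from $Z_0\sim\phat_T$, or from $Z_0\sim\calN(0,I_D)$ with $T\ge\log(Dn)$. There is $n_0=n_0(d,\tau,p_{\max},R_0)$ such that for all $n\ge n_0$ and $k>0$, with probability at least $1-n^{-k}$,
\[
W_1(\phat_{\IDM},p_0)\le C\left(\frac{R}{\sqrt{p_{\min}}}+R\sqrt k+\sqrt d\,J+\frac{d^{3/2}+\log(p_{\max}/p_{\min})}{\tau}\right)n^{-\frac2{d+4}} .
\]
Here $C$ is a universal constant.
\end{theorem}

The proof is in Section~\ref{sec:main}. For $k\ge1$ the prefactor is $O(d^2k^2)$, and every $T>\log(Dnk)$ is allowed, so this contains \cite[Theorem 2.5]{LNQT}. The hidden constant depends on the density through $p_{\min}$, $p_{\max}$ and $J$. In \cite{LNQT} it depends on the density bounds and, through the KDE bias, on the $C^2$ norm of $p_0$.

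\section{Proofs of the theoretical results}
We use three standard facts about a compact $C^2$ submanifold without boundary.

\medskip\noindent\textbf{Reach} \cite[Theorem 4.18]{federer}. For $x,x'\in\calM$,
\begin{equation}
\label{eqn:reach}
\|(I-P_x)(x'-x)\|\le\frac{\|x'-x\|^2}{2\tau}.
\end{equation}
Letting $x'\to x$ along a curve gives $\|\II(v,v)\|\le\|v\|^2/\tau$. By polarization, $\|\II(v,w)\|\le1/\tau$ for unit $v,w$. Differentiating $P^2=P$ shows that $\partial_vP$ is the sum of $(\partial_vP)P$ and its transpose. Hence
\begin{equation}
\label{eqn:curv}
\|H\|\le d/\tau,\qquad \|\partial_{e_i}P\|_F\le2\sqrt d/\tau .
\end{equation}

\noindent\textbf{Volume of small balls} \cite[Lemma 2.3]{divol}.\footnote{The lemma is stated for connected manifolds. Each component of $\calM$ has reach at least $\tau$, and by \eqref{eqn:reach} distinct components are at least $2\tau$ apart, so connectedness is not needed.} For $x\in\calM$ and $0<r\le\tau/4$,
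\begin{equation}
\label{eqn:volume}
\omega_d\big(\tfrac{47}{48}r\big)^d\le\Vol(\calM\cap B(x,r))\le\omega_d\big(\tfrac{13}{12}r\big)^d .
\end{equation}

\noindent\textbf{Divergence theorem} \cite[\S7]{simon}. For every $C^1$ map $u:\calM\to\R^D$, we have $\int_{\calM}\divM u=-\int_{\calM}\langle H,u\rangle$. Applied to $p_0u$, this reads
\begin{equation}
\label{eqn:div}
\int\divM u\;p_0(dx)=-\int\langle b,u\rangle\,p_0(dx),\qquad b=\nabla_{\calM}\log p_0+H .
\end{equation}
By \eqref{eqn:curv}, $\E\|b(X)\|^2\le\Lambda^2$.

\subsection{The overlap kernel is $d$-dimensional}
\label{sec:overlap}
\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
\textbf{Step 1: the kernel bound.}
Let $c=(x+x')/2$, $a=\|x-x'\|/(2\sigma)$ and $\rho=\sqrt d/2$. Write $y=c+\sigma z$. For every $w\in\R^D$,
\[
K_\sigma(y,c+\sigma w)=K_\sigma(y,c)\,e^{\langle z,w\rangle-\|w\|^2/2}.
\]
In particular $K_\sigma(y,x)K_\sigma(y,x')=K_\sigma(y,c)^2e^{-a^2}$.

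By \eqref{eqn:small} and \eqref{eqn:volume}, the balls $B(x,\rho\sigma)$ and $B(x',\rho\sigma)$ each have $p_0$-mass at least $\beta=p_{\min}\omega_d(\frac{47}{48}\rho\sigma)^d$. Condition $p_0$ on each ball, and let $\nu$ be the average of the two resulting distributions. Then $p_0\ge\beta\nu$. If $c+\sigma\zeta\sim\nu$, then $\|\zeta\|\le a+\rho$. Also $m=\E\zeta$ satisfies $\|m\|\le\rho$, because the two centers average to $c$. Jensen's inequality gives
\[
q(y)\ge\beta K_\sigma(y,c)\,\E e^{\langle z,\zeta\rangle-\|\zeta\|^2/2}\ge\beta K_\sigma(y,c)\,e^{\langle z,m\rangle-(a+\rho)^2/2}.
\]
Under $K_\sigma(y,c)\,dy$ the vector $z$ is standard Gaussian, so $e^{-\langle z,m\rangle}$ has mean $e^{\|m\|^2/2}$. Using $a\rho\le a^2/4+\rho^2$, we obtain
\[
\kappa(x,x')\le\beta^{-1}e^{-a^2+(a+\rho)^2/2+\rho^2/2}\le\beta^{-1}e^{2\rho^2}e^{-a^2/4}.
\]
By Stirling's formula, $p_{\min}\sigma^d\beta^{-1}e^{2\rho^2}=(\frac{48}{47})^d(4e/d)^{d/2}/\omega_d\sim\sqrt{\pi d}\,\big(\frac{48}{47}\sqrt{2/\pi}\big)^d$, which is bounded in $d$. This proves \eqref{eqn:overlap}.

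\smallskip\noindent\textbf{Step 2: the fourth moment.}
In the radial integral below, use \eqref{eqn:volume} for $r\le\tau/4$ and $p_0(B(x,r))\le1$ otherwise. Together with \eqref{eqn:small}, this gives
\begin{align*}
\int e^{-\|x-x'\|^2/(32\sigma^2)}p_0(dx')&=\int_0^\infty p_0(B(x,r))\,\frac{r}{16\sigma^2}e^{-r^2/(32\sigma^2)}\,dr\\
&\le p_{\max}\big(\tfrac{13}{12}\big)^d(32\pi\sigma^2)^{d/2}+e^{-\tau^2/(512\sigma^2)}\le12^dp_{\max}\sigma^d .
\end{align*}
Let $U=\|X-X'\|^2/(32\sigma^2)$. By \eqref{eqn:overlap}, $\E e^U\le C\,12^dp_{\max}/p_{\min}$. Since $\log^2$ is concave on $[e,\infty)$, we have $\E(1+U)^2\le\log^2(\E e^{1+U})$, and \eqref{eqn:fourth} follows.
\end{proof}

\subsection{Concentration in $L^1(\R^D)$}
\label{sec:sampling}
\begin{proof}[Proof of Proposition~\ref{pro:sampling}]
Let $f$ be $1$-Lipschitz. We may assume that $f$ vanishes at a point of $\calM$, so that $|f(F)|\le R$. Then
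\[
\int f(\Fhat)\,\qhat\,dy-\int f(F)\,q\,dy\le\int\|\Fhat-F\|\,\qhat\,dy+R\int|\qhat-q|\,dy=:S .
\]
As $S$ does not depend on $f$, it bounds the Wasserstein distance. For fixed $y$, both
\[
(\Fhat-F)\,\qhat=\frac1n\sum_{i=1}^nK_\sigma(y,X_{(i)})\big(X_{(i)}-F(y)\big)
\quad\text{and}\quad
R(\qhat-q)=\frac1n\sum_{i=1}^nR\big(K_\sigma(y,X_{(i)})-q(y)\big)
\]
are averages of centered i.i.d.\ terms with second moment at most $R^2\int K_\sigma(y,x)^2p_0(dx)$. Hence
\[
\E S\le\frac{2R}{\sqrt n}\int\Big(\int K_\sigma(y,x)^2p_0(dx)\Big)^{1/2}dy
\le\frac{2R}{\sqrt n}\Big(\int\kappa(x,x)\,p_0(dx)\Big)^{1/2}\le\frac{CR}{\sqrt{p_{\min}n\sigma^d}} .
\]
The second inequality is Cauchy--Schwarz with $\int q\,dy=1$, and the third is \eqref{eqn:overlap}.

Since $\int K_\sigma(y,x)\,dy=1$, replacing one data point changes $S$ by at most $\ell=4R/n$. McDiarmid's inequality \cite{mcdiarmid} then gives $\Prob(S>\E S+t)\le\exp(-2t^2/(n\ell^2))$. Take $t=R\sqrt{8k\log n/n}$.
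\end{proof}

\subsection{The posterior mean removes normal noise}
\label{sec:projection}
\begin{proof}[Proof of Proposition~\ref{pro:projection}]
Let $A=F(Y)-X$, $G=\sigma\xiT$ and $\Sigma(y)=\operatorname{Cov}(X\mid Y=y)$. Then
\[
\E\|A\|^2=\E\tr\Sigma(Y),\qquad \E\|G\|^2=d\sigma^2 .
\]
We compute the cross term $\E\langle A,G\rangle$ in two ways.

\smallskip\noindent\textbf{Step 1: integration by parts in the noise.}
Differentiating the formula for $F$ gives $\sigma^2\nabla F=\Sigma$, which is bounded. Recall that $\E\langle g(\xi),\xi\rangle=\E\tr\nabla g(\xi)$ for every $C^1$ map $g:\R^D\to\R^D$ with bounded derivative. With $X$ fixed, take $g(\xi)=\sigma P_X(F(X+\sigma\xi)-X)$. Averaging over $X$ gives
\begin{equation}
\label{eqn:cross1}
\E\langle A,G\rangle=\E\tr\big(P_X\Sigma(Y)\big).
\end{equation}

\noindent\textbf{Step 2: integration by parts on the manifold.}
With $y$ fixed, take $u(x)=K_\sigma(y,x)(F(y)-x)$ in \eqref{eqn:div}. Its divergence is
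\[
\divM u(x)=K_\sigma(y,x)\Big(\sigma^{-2}\big\langle F(y)-x,\,P_x(y-x)\big\rangle-d\Big).
\]
Now integrate over $y$. The joint law of $(X,Y)$ is $K_\sigma(y,x)\,p_0(dx)\,dy$, and $P_X(Y-X)=G$. Thus
\begin{equation}
\label{eqn:cross2}
\E\langle A,G\rangle=d\sigma^2-\sigma^2\E\langle b(X),A\rangle .
\end{equation}

\noindent\textbf{Step 3: an exact identity.}
Expand $\E\|A-G\|^2$, using \eqref{eqn:cross1} for one copy of the cross term and \eqref{eqn:cross2} for the other. Since $\E\langle b(X),G\rangle=0$, we get
\begin{equation}
\label{eqn:identity}
\E\|A-G\|^2=\E\tr\big((I-P_X)\Sigma(Y)\big)+\sigma^2\E\langle b(X),A-G\rangle .
\end{equation}
Given $(X,Y)$, the vector $X'$ has covariance $\Sigma(Y)$. So the trace in \eqref{eqn:identity} is the total conditional variance of $(I-P_X)(X'-X)$, which is at most its conditional second moment. By \eqref{eqn:reach}, the first term on the right of \eqref{eqn:identity} is therefore at most $\gamma^2$, where $\gamma=(\E\|X-X'\|^4)^{1/2}/(2\tau)$. By Cauchy--Schwarz, the finite number $\varepsilon=(\E\|A-G\|^2)^{1/2}$ satisfies $\varepsilon^2\le\gamma^2+\Lambda\sigma^2\varepsilon$. Hence $\varepsilon\le\gamma+\Lambda\sigma^2$.
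\end{proof}

\subsection{Tangential noise nearly preserves $p_0$}
\label{sec:tangent}
\begin{proof}[Proof of Proposition~\ref{pro:tangent}]
Let $f$ be smooth and $1$-Lipschitz, and let $V_s=X+s\xiT$ for $s\ge0$. With $\xi$ and $s$ fixed, take $u(x)=f(x+sP_x\xi)\,\xi$ in \eqref{eqn:div}. Its divergence is the derivative of $x\mapsto f(x+sP_x\xi)$ along $P_x\xi$, that is,
\[
\divM u(X)=\big\langle\nabla f(V_s),\ \xiT+s(\partial_{\xiT}P)\xi\big\rangle .
\]
Average \eqref{eqn:div} over $\xi$. Since $\E[f(X)\langle b(X),\xi\rangle]=0$, we obtain
\[
\frac d{ds}\E f(V_s)=\E\langle\nabla f(V_s),\xiT\rangle
=-\E\big[(f(V_s)-f(X))\langle b(X),\xi\rangle\big]-s\,\E\big\langle\nabla f(V_s),(\partial_{\xiT}P)\xi\big\rangle .
\]
We have $|f(V_s)-f(X)|\le s\|\xiT\|$, so by Cauchy--Schwarz the first term is at most $s\sqrt d\,\Lambda$ in absolute value. For the second term, fix $X$. Cauchy--Schwarz and \eqref{eqn:curv} give
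\[
\E_\xi\|(\partial_{\xiT}P)\xi\|\le\sum_{i=1}^d\E_\xi\big[|\langle e_i,\xi\rangle|\,\|(\partial_{e_i}P)\xi\|\big]\le\sum_{i=1}^d\|\partial_{e_i}P\|_F\le\frac{2d^{3/2}}\tau\le2\sqrt d\,\Lambda .
\]
Thus $|\frac d{ds}\E f(V_s)|\le3s\sqrt d\,\Lambda$. Integrate over $s\in[0,\sigma]$.
\end{proof}

\subsection{Proof of the main result}
\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $h\le1$, we have $h^2\le\sigma^2\le7h^2$. Choose $n_0\ge3$ so that, for all $n\ge n_0$, $\sigma$ is small and $nh^2\ge R_0+1$.

Suppose first that $Z_0\sim\phat_T$, so that $\phat_{\IDM}=\Fhat_\#\qhat$. Apply the triangle inequality along \eqref{eqn:chain}. By Propositions~\ref{pro:sampling}, \ref{pro:projection} and~\ref{pro:tangent} and by \eqref{eqn:fourth}, with probability at least $1-n^{-k}$,
\[
W_1(\phat_{\IDM},p_0)\le\frac{CR}{\sqrt{p_{\min}n\sigma^d}}+R\sqrt{\frac{8k\log n}n}+C\sigma^2\Big(\frac{d+\log(p_{\max}/p_{\min})}\tau+\sqrt d\,\Lambda\Big).
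\]
The claim follows from $(n\sigma^d)^{-1/2}\le(nh^d)^{-1/2}=h^2$ and $\sqrt{\log n/n}\le2n^{-2/5}\le2h^2$.

Now let $Z_0\sim\calN(0,I_D)$ and $T\ge\log(Dn)$. Put $\theta=e^{-2T}\le(Dn)^{-2}\le\frac12$. By convexity of the Kullback--Leibler divergence and its formula for Gaussians,
\[
\mathrm{KL}\big(\phat_T\,\|\,\calN(0,I_D)\big)\le\frac12\Big(\theta R_0^2-D\theta-D\log(1-\theta)\Big)\le\frac\theta2(R_0^2+D)\le\frac{(R_0+1)^2}{2n^2}.
\]
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ lets us couple the two initializations so that they differ with probability at most $(R_0+1)/(2n)\le h^2$. Given the data, the output is a function of $Z_0$ with values in the convex hull of $\calM$. The two output distributions are therefore within $Rh^2$ of each other in $W_1$, for every data set. This term is absorbed in the stated bound when $k\ge1$.

When $k<1$, note that Lemma~\ref{lem:overlap} and Proposition~\ref{pro:sampling} already contribute the term $Rh^2/\sqrt{p_{\min}}$. Enlarge $n_0$ so that also $nh^2\ge(R_0+1)\sqrt{p_{\max}}$. The initialization error $R(R_0+1)/(2n)$ is then at most that term, which covers every $k>0$.
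\end{proof}

\begin{thebibliography}{99}

\bibitem{azangulov}
I.~Azangulov, G.~Deligiannidis and J.~Rousseau.
Convergence of diffusion models under the manifold hypothesis in high-dimensions.
arXiv:2409.18804, 2024.

\bibitem{beyler}
E.~Beyler and F.~Bach.
Optimal denoising in score-based generative models: the role of data regularity.
\emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2503.12966.

\bibitem{brosse}
N.~Brosse and A.~S. Dalalyan.
Boundary-layer asymptotics for Gaussian-smoothed singular measures.
arXiv:2607.04514, 2026.

\bibitem{ccdr}
F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions.
arXiv:2602.01338, 2026.

\bibitem{chenslepcev}
L.~Chen and D.~Slep\v{c}ev.
Learning the projection onto the data support: distribution learning that avoids memorization.
arXiv:2611.28234, 2026.

\bibitem{divol}
V.~Divol.
Minimax adaptive estimation in manifold inference.
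\emph{Electron. J. Stat.}, 15, 2021. Numbering as in arXiv:2001.04896.

\bibitem{federer}
H.~Federer.
Curvature measures.
\emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{ghosal}
S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart.
Convergence rates of posterior distributions.
\emph{Ann. Statist.}, 28:500--531, 2000.

\bibitem{gill}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79, 1995.

\bibitem{goldfeld}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed and Y.~Polyanskiy.
Convergence of smoothed empirical measures with applications to entropy estimation.
\emph{IEEE Trans. Inform. Theory}, 66, 2020. arXiv:1905.13576.

\bibitem{hatsell}
C.~Hatsell and L.~Nolte.
Some geometric properties of the likelihood ratio.
\emph{IEEE Trans. Inform. Theory}, 17:616--618, 1971.

\bibitem{ho}
J.~Ho, A.~Jain and P.~Abbeel.
Denoising diffusion probabilistic models.
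In \emph{NeurIPS}, 2020.

\bibitem{liyao}
R.~Li and Z.~Yao.
Curvature-driven manifold fitting under unbounded isotropic noise.
arXiv:2601.10133, 2026.

\bibitem{LNQT}
Y.~Lyu, T.~M. Nguyen, Y.~Qian and X.~T. Tong.
Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces.
arXiv:2505.02508, 2025.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{pidstrigach}
J.~Pidstrigach.
Score-based generative models detect manifolds.
In \emph{NeurIPS}, 2022.

\bibitem{rawal}
D.~Rawal.
Rao-Blackwellized score matching on manifolds.
arXiv:2605.25567, 2026.

\bibitem{simon}
L.~Simon.
\emph{Lectures on Geometric Measure Theory}.
Centre for Mathematical Analysis, Australian National University, 1983.

\bibitem{song}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole.
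Score-based generative modeling through stochastic differential equations.
In \emph{ICLR}, 2021.

\bibitem{stein}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{tang}
R.~Tang and Y.~Yang.
Adaptivity of diffusion models to manifold structures.
In \emph{AISTATS}, 2024.

\bibitem{weed}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\emph{Bernoulli}, 25:2620--2648, 2019.

\end{thebibliography}

\end{document}
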